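\documentclass[final,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Bt}{\widetilde B}
\newcommand{\At}{\widetilde A}
\newcommand{\T}{\mathcal T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\nt}[1]{\|#1\|_{\rm t}}
\newcommand{\ns}[1]{\|#1\|_{\rm s}}

\title{Flux constraints alone suffice in dual-primal algorithms for
three-dimensional Stokes equations on Voronoi-type decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tu and Li showed that a FETI-DP algorithm for the incompressible Stokes
equations is scalable without flux constraints, if the vertex values and edge
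averages of all velocity components are primal. The opposite choice is studied
here, for constant viscosity, Dirichlet boundary conditions, quasi-uniform
meshes, and shape-regular convex subdomains of comparable size. Suppose that
three subdomains meet at every interior edge, with dihedral angles bounded away
from $0$ and $\pi$, as in generic Voronoi decompositions. Then one flux per face,
with no vertex, edge, or tangential constraint, is proved to give the condition
number bounds of Tu and Li for both of their preconditioners. On truncated
octahedra this means 7 coarse unknowns per subdomain in place of 54. One more
unknown for each edge that violates the condition restores the bounds. Without
these, the condition number on $N$ cubes grows at least like $N^{2/3}$. The
FETI-DP bounds extend to ragged subdomains that follow well shaped cells on a
sufficiently fine mesh. For discontinuous pressures on fitted meshes, the same
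coarse velocity space gives a polylogarithmic bound for BDDC. The analysis rests
on a Korn inequality for piecewise constant vector fields.
\end{abstract}

{\bf Keywords} domain decomposition, incompressible Stokes, FETI-DP, BDDC,
coarse space, Korn inequality

{\bf AMS} 65F10, 65N30, 65N55

\section{Introduction}

The FETI-DP and BDDC algorithms keep a few primal degrees of freedom continuous
across the subdomain interface. These form the coarse problem, and one wants as
few of them as scalability allows. For the Stokes equations with discontinuous
pressures, Li \cite{Li05} and Li and Widlund \cite{LW06} require that the
remaining, dual, velocities carry no net flux out of a subdomain. In three
dimensions the resulting coarse space contains all vertex values, one unknown
per face, and several unknowns per edge. The same construction is used for
virtual elements by Bevilacqua et al.\ \cite{BDZS}. Other algorithms use face
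averages of all velocity components \cite{TWZ} or, in two dimensions, fluxes
together with vertex values \cite{ST}.

Tu and Li \cite{TL15}, building on \cite{LT13,TL13}, removed the flux
condition. Their algorithm accepts continuous pressures and reduces the problem
to a positive semi-definite system. With the coarse space of a scalar elliptic
problem for each velocity component, they bound the condition number by
$C(1+\log(H/h))^2$ for a Dirichlet preconditioner and by $C(H/h)(1+\log(H/h))$
for a lumped one. Here $H$ and $h$ are the subdomain and element diameters, and
$C$ depends on the inf-sup constant. See \cite{KLP} for earlier work on the
lumped preconditioner and \cite{WZSP} for an extension to isogeometric analysis.

Thus the scalar constraints make the flux constraints unnecessary. In this paper
we ask whether the flux constraints make the scalar ones unnecessary. One expects
not, since fluxes allow neighboring subdomains to slide past each other, and on
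cubes they indeed fail (Theorem \ref{thm:fail}). But this failure depends on the
way the cubes meet. Consider shape-regular convex subdomains of comparable size,
and call an interior edge \emph{regular} if exactly three subdomains meet there,
at angles bounded away from $0$ and $\pi$. All interior edges of a generic
Voronoi decomposition with evenly spread centers are regular. We use
\begin{center}
\emph{one coarse unknown per face, and one per edge that is not regular,}
\end{center}
and prove that both bounds of \cite{TL15} still hold (Theorem \ref{thm:main}).
If the mesh fits the subdomains, faces and edges may be as small as the
elements. If all interior edges are regular, the faces are large, the domain is
convex, and $H/h$ is large enough, then the mesh need not fit, and the subdomains
may be ragged approximations of the convex cells. On fitted meshes the dual
velocities carry no flux, and we also obtain the bound of \cite{LW06} for BDDC
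with locally stable discontinuous pressures (Theorem \ref{thm:bddc}). When all
interior edges are regular, no smaller set of local constraints has this flux
property.

Condition number estimates for dual-primal methods usually compare two
neighboring subdomains directly, or along a short path of others \cite{KWD,TW}.
No local argument can work here; see Remark \ref{rem:local}. We use a global
inequality, Lemma \ref{lem:korn}, by which the normal jumps of a piecewise
constant field control its tangential jumps. The Poincar\'e and Korn inequalities
for piecewise $H^1$ fields in \cite{Br03,Br04,HLX} have tangential jumps on the
right-hand side as well. Our proof is a discrete version of the classical proof
of Korn's first inequality, in which the integral of a sum of minors of the
gradient vanishes. Summing signed areas is also a known device in the theory of
tilings \cite{La}. On Voronoi cells, fields without normal jumps are the
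infinitesimal motions of the Delaunay bar framework, cf.\ \cite{ABCW}. The passage
from jump estimates to eigenvalue bounds follows \cite{TL15} and \cite{LW06}.

Sections \ref{sec:fem}--\ref{sec:red} describe the discretization, the coarse
space, and the reduced system. Section \ref{sec:prelim} collects finite element
estimates, and Section \ref{sec:korn} proves the Korn inequality. The jump
operators are estimated in Section \ref{sec:jump} and the eigenvalues in Section
\ref{sec:cond}. Section \ref{sec:ex} gives examples and the lower bound for
cubes. No numerical experiments are reported.

\section{Finite element discretization}\label{sec:fem}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron. We consider
\[
-\Delta u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad
u=0\ \text{ on }\partial\Omega,
\]
with the forms $a(u,v)=\int_\Omega\nabla u:\nabla v$ and
$b(v,q)=-\int_\Omega q\,\nabla\cdot v$. Variable viscosity and other boundary
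conditions are not treated.

The mesh is conforming, shape regular, and quasi-uniform. Its elements are closed
tetrahedra or parallelepipeds, of largest diameter $h$. The velocity space
$W\subset(H^1_0(\Omega))^3$ consists of continuous $P_2$ or $Q_2$ functions, and
\emph{node} means a node of this element. On each element $T$,
\begin{equation}\label{eq:elem}
|v|^2_{H^1(T)}\simeq h\sum_{x,y\in T}|v(x)-v(y)|^2 ,
\end{equation}
where the sum runs over nodes. Except in Theorem \ref{thm:bddc}, the pressure
space $Q$ consists of continuous $P_1$ or $Q_1$ functions. Its mass matrix $Z$ is
spectrally equivalent to $h^3I$. Let $B$ be the matrix of $b$. We assume inf-sup
stability with a constant $\beta\in(0,1]$, in the following equivalent form: for
every vector $g$ whose entries sum to zero, there is $u\in W$ with
\begin{equation}\label{eq:infsup}
Bu=g,\qquad |u|_{H^1}\le\beta^{-1}\|g\|_{Z^{-1}} .
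\end{equation}

\section{A domain decomposition with flux constraints}\label{sec:dd}

We start from a partition of $\Omega$ into open convex polyhedra
$K_1,\dots,K_N$, $N\ge2$, called cells. An \emph{interior face} is a
two-dimensional intersection $\overline K_i\cap\overline K_j$. The rest of each
$\partial K_i$ lies in $\partial\Omega$ and is divided into convex \emph{boundary
faces}. We cut the sides of the faces wherever the set of faces containing a
point changes, and call the resulting open segments \emph{edges}. A face $F$ has
area $|F|$, diameter $H_F$, and unit normal $n_F$. An edge $E$ has length $|E|$
and unit tangent $t_E$.

\begin{assumption}\label{as:cells}
For a fixed $\gamma\in(0,1)$, each cell has diameter at most $H$, contains a ball
of radius $\gamma H$, and has at most $1/\gamma$ faces and edges.
\end{assumption}

An interior edge is \emph{regular} if exactly three cells share it and the sines
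of their dihedral angles are at least $\gamma$. The other interior edges are
\emph{irregular}. The cells are \emph{well shaped} if there are no irregular
edges, every face has area at least $\gamma H^2$, and every cell with an edge in
$\partial\Omega$ has a boundary face.

The subdomains $\Omega_1,\dots,\Omega_N$ come from a partition of the set of
elements.

\begin{assumption}\label{as:sub}
One of the following holds.

(F) \emph{Fitted subdomains.} $\Omega_i=K_i$, the mesh resolves all faces and
edges, and no interior face is a single triangle of the mesh. We set $K_i'=K_i$.

(R) \emph{Ragged subdomains.} $\Omega$ is convex, the cells are well shaped, and
$H/h\ge C_0$. Let $K_i'$ be $K_i$ shrunk by the factor $1-h/(\gamma H)$ about the
center of its ball. All elements that meet $K'_i$ belong to $\Omega_i$. Every
element of $\Omega_i$ is joined to one of these by a chain of at most $n_0$
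elements of $\Omega_i$, in which consecutive elements share a node.
\end{assumption}

The constants $c$, $C$, and the sufficiently large constant $C_0$, depend only on
$\gamma$, $n_0$, and the regularity of the mesh. We write $\ell=1+\log(H/h)$, and
$i\sim j$ if $\dist(K_i,K_j)\le H$. Each $i$ has boundedly many such neighbors.

Subdomains as in (R) are easy to construct. An element that meets $K_i'$ lies in
$K_i$, and we assign it to $\Omega_i$. Then, in successive sweeps, each unassigned
element that touches an assigned one joins the subdomain of that element. Every
point of $\overline K_i$ is joined to $K_i'$ by a segment in $\overline K_i$ of
length at most $2h/\gamma$, so the number of sweeps is bounded.

There is a $\delta\le Ch$, with $\delta=0$ in case (F), such that
$\partial\Omega_i$ and the symmetric difference of $\Omega_i$ and $K_i$ lie
within distance $\delta$ of $\partial K_i$. In particular, subdomains that share
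a node are neighbors.

We now define the primal constraints. Let $F$ be the interior face between $K_i$
and $K_j$, with $n_F$ pointing into $K_j$. Let $\Gamma_F$ be the union of the
element faces between $\Omega_i$ and $\Omega_j$, with normal $n$ pointing into
$\Omega_j$. In case (F), $\Gamma_F=F$. If $m$ faces meet at an irregular edge
$E$, choose a unit vector $e_E\perp E$ that makes an angle of at least $\pi/(2m)$
with the normal line of each of them. This is possible because $m$ lines through
the origin of a plane leave a gap of angle at least $\pi/m$. The primal degrees
of freedom are
\begin{equation}\label{eq:primal}
\phi_F(w)=\int_{\Gamma_F}w\cdot n\quad(F\text{ interior}),\qquad
\phi_E(w)=\int_E w\cdot e_E\quad(E\text{ irregular}).
\end{equation}
The partially assembled space $\Wt$ consists of the families $w=(w^{(i)})$ of
finite element functions on the subdomains that vanish on $\partial\Omega$ and
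give a single value to each functional in \eqref{eq:primal}. We put
$|w|^2_{H^1}=\sum_i|w^{(i)}|^2_{H^1(\Omega_i)}$.

The flux $\phi_F$ involves the nodes on the boundary of $\Gamma_F$ too, so the
change of basis needs some care. Group the interface nodes in $\Omega$ into
classes, according to the set of subdomains that share them. Let $\theta_F$ be
the finite element function equal to one at the nodes shared by exactly
$\Omega_i$ and $\Omega_j$ and not on $\partial\Omega$, and zero at all other
nodes. Define $\theta_E$ likewise with the nodes of $E$. The coarse space is
\[
W_\Pi=\operatorname{span}\{\theta_Fn_F,\ \theta_Ee_E:\ F\text{ interior},\
E\text{ irregular}\}.
\]
The projection onto $W_\Pi$ that preserves the functionals \eqref{eq:primal} is
$\Pi z=\sum_Ec_E\theta_Ee_E+\sum_Fc_F\theta_Fn_F$, where
\begin{equation}\label{eq:Pi}
c_E=\frac{\phi_E(z)}{\phi_E(\theta_Ee_E)},\qquad
c_F=\frac{\phi_F\big(z-\sum_Ec_E\theta_Ee_E\big)}{\phi_F(\theta_Fn_F)} .
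\end{equation}
The denominators are positive by Lemma \ref{lem:flux}. The restriction of $\Pi z$
to $\Omega_i$ depends only on the values of $z$ on $\partial\Omega_i$.

For a class $g$, let $W_g$ be the span of its vector-valued nodal basis
functions. The functions in $(I-\Pi)W_g$ vanish on the subdomains that do not
share $g$. Each spanning function of $W_\Pi$ lies in a single $W_g$, so the sum
of the spaces $(I-\Pi)W_g$ is direct. We choose a basis in each of them, and its
coefficients are the dual degrees of freedom. For example, the dual basis
function of a node on a regular edge is its nodal basis function, minus the
multiples of the $\theta_Fn_F$ that cancel its fluxes. This is why no edge
constraints are needed to keep the dual velocities free of flux.

We obtain $\Wt=W_I\oplus W_\Delta\oplus W_\Pi$, where $W_I$ contains the
subdomain interior velocities, and $W_\Delta$ has one copy of each dual degree of
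freedom for each subdomain sharing its class. As in \cite{TL15}, $B_\Delta$ is
the fully redundant signed Boolean matrix for which $B_\Delta w_\Delta=0$ means
that all copies agree. Dividing each row by the number of copies gives
$B_{\Delta,D}$.

\section{The reduced system}\label{sec:red}

Write $Q=Q_I\oplus Q_\Gamma$, where $Q_\Gamma$ is spanned by the pressure basis
functions shared by two or more subdomains. Evaluating $a$ and $b$ subdomain by
subdomain on $\Wt$ gives a matrix $\bar A$ and a matrix $\Bt$ with row blocks
$B_I$ and $B_\Gamma$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Bt}
\|\Bt w\|_{Z^{-1}}\le\sqrt3\,|w|_{H^1},\qquad w\in\Wt .
\end{equation}
Let
\[
\At=\begin{bmatrix}\bar A&B_I^T\\ B_I&0\end{bmatrix},\qquad
B_Cw=\begin{bmatrix}B_\Gamma w\\ B_\Delta w_\Delta\end{bmatrix},\qquad
V_0=\{w\in\Wt:\ B_Iw=0\}.
\]
Lemma \ref{lem:J} will show that $\bar A$ is positive definite. Also $B_I^T$ is
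injective: by \eqref{eq:infsup} a pressure in its kernel is constant, and a
constant in $Q_I$ is zero. Hence $\At$ is invertible. Let $X$ be the velocity
block of $\At^{-1}$. Eliminating the velocity and the interior pressure leaves
the system of \cite{TL15} for the interface pressure and the Lagrange multiplier,
\[
G\begin{bmatrix}p_\Gamma\\ \lambda\end{bmatrix}=B_CXf,\qquad G=B_CXB_C^T .
\]
The vector $Xf$ represents the functional $f$ in the space $V_0$ with the inner
product $a$. So $G$ is the product of $B_C|_{V_0}$ and its adjoint. It is
positive semi-definite, with range $R_G=B_CV_0$.

\section{Preliminary results}\label{sec:prelim}

The lemmas of this section are variants of the standard face and edge estimates
\cite[Chapter 4]{TW}. We prove them because our faces may be small or ragged.

A \emph{tube} is the set of points within distance $h$ of a line, and a
\emph{slab} is the set of points within distance $h$ of a plane. For a function
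$z$ given on some set of nodes, let
\[
\nt z^2=\sup_{\text{tubes}}\ h\sum_{x\in\text{tube}}|z(x)|^2,\qquad
\ns z^2=\sup_{\text{slabs}}\ h^2\sum_{x\in\text{slab}}|z(x)|^2 .
\]
A set within distance $Ch$ of a line or a plane is covered by boundedly many
tubes or slabs, respectively. A constant $k$ on a set of nodes of diameter
$d\ge ch$ has $\nt k^2\le Cd|k|^2$ and $\ns k^2\le Cd^2|k|^2$.

\begin{lemma}\label{lem:ext}
Let $w$ be a finite element function on $\Omega_i$, and let $u$ be its mean over
$K_i'$. Then $w-u$ extends to a finite element function $v$ on the whole mesh,
without boundary conditions, such that for every line $L$,
\[
|v|^2_{H^1(\Omega)}+\frac{\ns v^2}{H}+\frac{\nt v^2}{\ell}
+\frac{h^3}{\ell^2}\sum_x\frac{|v(x)|^2}{(h+\dist(x,L))^2}
\le C|w|^2_{H^1(\Omega_i)} .
\]
\end{lemma}

\begin{proof}
The set $K_i'$ is convex and shape regular. So $w-u$ extends from $K_i'$ to a
function $V\in H^1(\R^3)$, supported in a ball of radius $CH$, with
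$\|\nabla V\|_{L^2}\le C|w|_{H^1(\Omega_i)}$. Let $\bar V(x)$ be the mean of $V$
over the ball $B(x,h)$. Put $v(x)=w(x)-u$ at the nodes of $\overline\Omega_i$,
and $v(x)=\bar V(x)$ at the others.

For a node $x\in\overline\Omega_i$, there is a ball $B'\subset K_i'$ of radius
$ch$ that is reached from $x$, and covered, by a chain of boundedly many elements
of $\Omega_i$. This follows from Assumption \ref{as:sub} and the convexity of
$K_i'$. Compare $v(x)$ with the mean of $V$ over $B'$ by \eqref{eq:elem}, and
compare that mean with $\bar V(x)$ by Poincar\'e's inequality. Only points within
distance $Ch$ of $x$ are involved, so summing gives
\[
h\sum_x|v(x)-\bar V(x)|^2\le C|w|^2_{H^1(\Omega_i)} .
\]
Thus $v-\bar V$ satisfies all four bounds, and it remains to treat $\bar V$.

The first bound follows from \eqref{eq:elem} and Poincar\'e's inequality. For the
others we use $h^3|\bar V(x)|^2\le C\int_{B(x,h)}|V|^2$. The integral of $|V|^2$
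over any plane is at most $CH\|\nabla V\|^2_{L^2}$, which gives the second bound.
If $L$ is farther than $2H$ from the support of $V$, the last two bounds follow
from $\|V\|_{L^2}\le CH\|\nabla V\|_{L^2}$. Otherwise, use cylindrical
coordinates $(r,\varphi,s)$ about $L$. Then $V=0$ for $r\ge R$, where
$4H\le R\le CH$. Integrating $\partial_rV$ from $r$ to $R$ and using the
Cauchy--Schwarz inequality, we get
\[
\iint|V(r,\varphi,s)|^2\,d\varphi\,ds\le\log(R/r)\,\|\nabla V\|^2_{L^2}.
\]
Finally, $h^{-2}\int_0^{2h}r\log(R/r)\,dr\le C\ell$ and
$\int_0^R r(h+r)^{-2}\log(R/r)\,dr\le C\ell^2$.
\end{proof}

Let $\T_i$ be the set of points within distance $\rho h$ of the edges of $K_i$,
where the constant $\rho$ is fixed in the next lemma. It is covered by boundedly
many tubes.

\begin{lemma}\label{lem:cut}
For $\rho$ large enough, each face $F$ of $K_i$ has a Lipschitz function
$\vartheta_F:\R^3\to[0,1]$ with the following properties.

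{\rm(a)} $|\nabla\vartheta_F|\le C/(h+\dist(\cdot,\partial F))$, and $\vartheta_F$
vanishes beyond distance $CH_F$ from $F$.

{\rm(b)} Outside $\T_i$, $\vartheta_F=1$ within distance $\delta$ of $F$, and
$\vartheta_F=0$ within distance $\delta$ of the other faces of $K_i$.

Moreover, let $x\in\overline\Omega\setminus\T_i$ be within distance $\delta$ of
$F$. If $F$ is shared with $K_j$, then $x\notin\partial\Omega$, and $x$ lies in no
closed subdomain other than $\overline\Omega_i$ and $\overline\Omega_j$. If $F$ is
a boundary face, then $x$ lies only in $\overline\Omega_i$.
\end{lemma}

\begin{proof}
Since $K_i$ is convex and shape regular, any two points of $\partial K_i$ are
joined in $\partial K_i$ by a path at most $C_1$ times as long as their distance,
with $1\le C_1\le C$. Hence $\dist(y,\partial F)\le C_1\dist(y,F)$ for $y$ on any
other face. Let
\[
\vartheta_F(x)=\min\Big\{1,\max\Big\{0,\
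2-\frac{4C_1\dist(x,F)}{h+\dist(x,\partial F)}\Big\}\Big\}.
\]
Property (a) is immediate. The first part of (b) holds if $\rho h\ge4C_1\delta$.
If $x$ is within $\delta$ of another face, then
\[
h+\dist(x,\partial F)\le C_1\dist(x,F)+h+(C_1+1)\delta .
\]
For $x\notin\T_i$ and large $\rho$, the last two terms add up to at most half of
the left side, so $\vartheta_F(x)=0$.

The last statement is clear in case (F). In case (R), $x$ is within $\delta$ of
the center $y$ of a disk in $F$ of radius $r=\rho h-\delta$. The convex hull of
this disk and the ball of Assumption \ref{as:cells} contains a half ball about
$y$ of radius $\gamma r/5$, which exceeds $2\delta$ for large $\rho$. The opposite
half ball lies in $K_j$, or outside the convex set $\Omega$. So no other cell
comes within $\delta$ of $x$.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $F$ be an interior face and $\hat n_F=|F|^{-1}\int_{\Gamma_F}n$. Let
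$\varepsilon=0$ in case {\rm(F)} and $\varepsilon=h/H$ in case {\rm(R)}. Then
$\Gamma_F$ has diameter at most $CH_F$ and at most $C|F|/h^2$ nodes, and
\begin{gather*}
|\hat n_F-n_F|\le C\varepsilon,\qquad \phi_F(\theta_Fn_F)\ge c|F|,\\
|\phi_F(z)|^2\le C|F|h^2\sum_{x\in\Gamma_F}|z(x)|^2
\le C|F|\min\Big\{\ns z^2,\ \frac{|F|}{H_F}\nt z^2\Big\}
\end{gather*}
for every finite element function $z$. For an irregular edge,
$\phi_E(\theta_Ee_E)\ge2|E|/3$ and
$|\phi_E(z)|^2\le C|E|h\sum_{x\in\overline E}|z(x)|^2\le C|E|\,\nt z^2$.
\end{lemma}

\begin{proof}
Consider case (F). The edge estimates follow from Simpson's rule. On an element
face, all nodal basis functions have nonnegative integrals. The center node of a
parallelogram has weight $4/9$, and each side midpoint of a triangle has weight
$1/3$. Every triangle in $F$ has a side midpoint in the interior of $F$. Hence
$\phi_F(\theta_Fn_F)\ge|F|/3$. The convex polygon $F$ lies in a strip of width
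$2|F|/H_F\ge ch$, parallel to a diameter. It is therefore covered by one slab,
and by $C|F|/(hH_F)$ tubes. The bounds on $\phi_F(z)$ follow from the
Cauchy--Schwarz inequality.

In case (R), let $F$ be a face of $K_i$. By Lemma \ref{lem:cut}, outside $\T_i$
the set $\Gamma_F$ is the part of $\partial\Omega_i$ within $\delta$ of $F$. So
$\Gamma_F$ is covered by boundedly many slabs and by $CH/h$ tubes. Since
$|F|\ge\gamma H^2$, the bounds on its size and on $\phi_F(z)$ follow as before.
The divergence theorem gives
\[
\int_{\partial\Omega_i}\vartheta_Fn-\int_{\partial K_i}\vartheta_Fn
=\int_{\Omega_i}\nabla\vartheta_F-\int_{K_i}\nabla\vartheta_F .
\]
On the symmetric difference of $\Omega_i$ and $K_i$, the gradient vanishes almost
everywhere outside $\T_i$. As $|\T_i|\le Ch^2H$, the right side is $O(hH)$. The
element faces that meet $\T_i$ have total area $O(hH)$, so the left side is
$|F|(\hat n_F-n_F)+O(hH)$. This proves $|\hat n_F-n_F|\le Ch/H$. Also
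$\theta_F=1$ on the element faces of $\Gamma_F$ that do not meet $\T_i$. Thus
$\phi_F(\theta_Fn_F)=|F|+O(hH)\ge|F|/2$ if $C_0$ is large.
\end{proof}

\section{A Korn inequality for piecewise constant fields}\label{sec:korn}

In this section $u$ is a vector field that equals a constant $u_i$ on each cell
and vanishes outside $\Omega$. Let $u_F^+$ be its value on the side of $F$ into
which $n_F$ points, let $u_F^-$ be the other value, and let
$[u]_F=u_F^+-u_F^-$.

Fix an edge $E$, and number the faces around it $F_1,\dots,F_m$, counterclockwise
about $t_E$. Let $\tau_k$ be the unit vector perpendicular to $E$ that points from
$E$ into $F_k$, and let $\nu_k=t_E\times\tau_k$. Let $U_k$ be the projection onto
$E^\perp$ of the value of $u$ between $F_k$ and $F_{k+1}$, with indices taken
modulo $m$. Define
\[
j_k=U_k-U_{k-1},\qquad S_E=\sum_{k=1}^m|j_k|^2,\qquad
\mathcal A_E=\sum_{k=1}^m t_E\cdot(U_{k-1}\times U_k).
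\]
Thus $\mathcal A_E$ is twice the signed area of the polygon $U_1,\dots,U_m$. It
does not depend on the orientation of $t_E$, nor on the origin of $E^\perp$.
Taking $U_0$ as the origin shows that
\begin{equation}\label{eq:crude}
|\mathcal A_E|\le\Big(\sum_k|j_k|\Big)^2\le mS_E .
\end{equation}

\begin{lemma}\label{lem:null}
$\sum_E|E|\,\mathcal A_E=0$, where the sum runs over all edges.
\end{lemma}

\begin{proof}
For $E\subset\partial F$, let $t_{E,F}$ be the unit tangent that runs
counterclockwise around $F$ with respect to $n_F$. If we orient $E$ by $t_{E,F}$,
the vector $\nu_k$ of the face $F$ equals $n_F$. So $F$ contributes
$t_{E,F}\cdot(u_F^-\times u_F^+)$ to $\mathcal A_E$, and
\[
\sum_E|E|\,\mathcal A_E=\sum_F(u_F^-\times u_F^+)\cdot
\sum_{E\subset\partial F}|E|\,t_{E,F}.
\]
The inner sum vanishes because $\partial F$ is a closed polygon.
\end{proof}

The next lemma says that at a regular edge, tangential sliding always encloses a
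positive area.

\begin{lemma}\label{lem:edge}
If $E$ is regular and $\sigma\ge\gamma^3$ is the product of the sines of its
dihedral angles, then
\[
\frac\sigma6\,S_E\le\mathcal A_E+\frac3\sigma\sum_{k=1}^3(j_k\cdot\nu_k)^2 .
\]
\end{lemma}

\begin{proof}
We work in the oriented plane $E^\perp$. Let
$s_k=\det(\tau_{k+1},\tau_{k+2})=\det(\nu_{k+1},\nu_{k+2})$. These numbers are the
sines of the dihedral angles, so $\sigma=s_1s_2s_3$. Any three vectors in a plane
satisfy $\sum_ks_k\nu_k=0$. Since also $\sum_kj_k=0$, there is a $2\times2$ matrix
$Y$ with $j_k=s_kY\nu_k$ for $k=1,2,3$. Then
\[
S_E\le3|Y|^2,\qquad \mathcal A_E=\det(j_1,j_2)=\sigma\det Y,
\]
where $|Y|$ is the Frobenius norm. Put
$b_k=j_k\cdot\nu_k=s_k\,\nu_k\cdot Y\nu_k$. A symmetric $2\times2$ matrix is
determined by its quadratic form in three distinct directions. Since
$\nu_k\cdot\tau_k=0$, $\nu_k\cdot\tau_{k+1}=s_{k+2}$, and
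$\nu_k\cdot\tau_{k+2}=-s_{k+1}$, we find
\[
\sym Y=-\frac1\sigma\sum_kb_k\sym(\tau_{k+1}\otimes\tau_{k+2}),\qquad
|\sym Y|^2\le\frac3{\sigma^2}\sum_kb_k^2 .
\]
Every $2\times2$ matrix satisfies
$|Y|^2=2|\sym Y|^2-(\operatorname{tr}Y)^2+2\det Y$. Drop the trace term and
multiply by $\sigma/2$.
\end{proof}

Define
\[
J(u)=H\sum_{i\sim j}|u_i-u_j|^2 .
\]

\begin{lemma}\label{lem:korn}
Under Assumption \ref{as:cells},
\[
\begin{split}
J(u)\le C\Big(&\sum_{F\text{ \rm interior}}H_F\,([u]_F\cdot n_F)^2
+\sum_{E\text{ \rm irregular}}|E|\sum_{F\supset E}([u]_F\cdot e_E)^2\\
&+\sum_{E\subset\partial\Omega}|E|\sum_{\overline K_i\supset E}|u_i|^2\Big).
\end{split}
\]
\end{lemma}

\begin{proof}
Denote the expression in parentheses by $D$. For a regular edge we use Lemma
\ref{lem:edge}. For any other edge, \eqref{eq:crude} gives
$(\gamma^3/6)S_E\le\mathcal A_E+(m+1)S_E$, and $m$ is bounded. If $E$ is
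irregular, then $|e_E\cdot\tau_k|\ge\sin(\pi/(2m))$, so
$|j_k|\le C(|j_k\cdot\nu_k|+|j_k\cdot e_E|)$. If $E\subset\partial\Omega$, then
$S_E\le C\sum_{\overline K_i\supset E}|u_i|^2$. Multiply these inequalities by
$|E|$ and add them. The terms $\mathcal A_E$ cancel by Lemma \ref{lem:null}, and
the perimeter of $F$ is at most $\pi H_F$. Therefore
\begin{equation}\label{eq:SE}
\sum_F\sum_{E\subset\partial F}|E|\,|[u]_F\times t_E|^2=\sum_E|E|\,S_E\le CD .
\end{equation}

For a face $F$, choose a unit vector $e$ parallel to $F$ and perpendicular to
$[u]_F$. Then $|[u]_F\times t_E|\ge|[u]_F|\,|t_E\cdot e|$. The sum
$\sum_{E\subset\partial F}|E|\,|t_E\cdot e|$ is twice the extent of $F$ in the
direction $e$, which makes it at least $2|F|/H$. Hence
\[
|F|\,|[u]_F|\le\frac H2\sum_{E\subset\partial F}|E|\,|[u]_F\times t_E| .
\]
If $i\sim j$, then $K_i$ and $K_j$ lie in a ball $B_i$ of radius $4H$, and each
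has volume at least $cH^3$. The Poincar\'e inequality for functions of bounded
variation on $B_i$ gives
\[
H^3|u_i-u_j|\le CH\sum_{F\cap B_i\ne\emptyset}|F|\,|[u]_F|
\le CH^2\sum_{F\cap B_i\ne\emptyset}\ \sum_{E\subset\partial F}
|E|\,|[u]_F\times t_E| .
\]
The edges in this sum have total length at most $CH$. So $H|u_i-u_j|^2$ is bounded
by $C$ times the part of the left side of \eqref{eq:SE} that comes from faces
meeting $B_i$. Each face meets boundedly many of the balls, and the lemma follows.
\end{proof}

For $w\in\Wt$, we let $u_i$ and $v_i$ denote the constant and the function that
Lemma \ref{lem:ext} associates with $w^{(i)}$. We abbreviate
$|w^{(i)}|_{H^1(\Omega_i)}$ to $|w^{(i)}|$.

\begin{lemma}\label{lem:J}
For all $w\in\Wt$, $J(u)\le C\ell\,|w|_{H^1}^2$. If the cells are well shaped,
then $J(u)\le C|w|^2_{H^1}$. In both cases $|\cdot|_{H^1}$ is a norm on $\Wt$.
\end{lemma}

\begin{proof}
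We bound the three sums in Lemma \ref{lem:korn}. If $F$ lies between $K_i$ and
$K_j$, the flux constraint reads
$|F|\,(u_j-u_i)\cdot\hat n_F=\phi_F(v_i-v_j)$. By Lemmas \ref{lem:flux} and
\ref{lem:ext},
\begin{equation}\label{eq:face}
H_F([u]_F\cdot n_F)^2\le C\ell\,(|w^{(i)}|^2+|w^{(j)}|^2)
+C\varepsilon^2H|u_i-u_j|^2 .
\end{equation}
If $|F|\ge\gamma H^2$, we can use the slab norm in place of the tube norm, and the
factor $\ell$ disappears.

Suppose the cells are not well shaped. Then we are in case (F), and
$\varepsilon=0$. At an irregular edge the constraint reads
$|E|(u_j-u_i)\cdot e_E=\phi_E(v_i-v_j)$, so $|E|([u]_F\cdot e_E)^2$ is at most
$C\nt{v_i-v_j}^2$. On a boundary edge of $K_i$ we have $v_i=-u_i$, so
$|E||u_i|^2\le C\nt{v_i}^2$. Lemma \ref{lem:ext} completes this case.

Suppose the cells are well shaped. A cell $K_i$ with a boundary edge has a
boundary face $F$. In case (F) all of $F$ lies in $\overline\Omega_i$. In case (R)
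the set $F\setminus\T_i$ does, by Lemma \ref{lem:cut}, and its area is at least
$\gamma H^2-ChH\ge cH^2$. There $v_i=-u_i$, so
$H^2|u_i|^2\le C\ns{v_i}^2\le CH|w^{(i)}|^2$. Together with \eqref{eq:face} this
gives $J(u)\le C|w|^2_{H^1}+C\varepsilon^2J(u)$. The last term is absorbed if
$C_0$ is large.

If $|w|_{H^1}=0$, then all $v_i$ vanish and $J(u)=0$. So $w$ is a single constant,
which is zero by the boundary condition.
\end{proof}

\section{Jump operators and preconditioners}\label{sec:jump}

For $w\in\Wt$, let $P_{D,L}w$ and $P_{D,D}w$ be the elements of
$W_I\oplus W_\Delta$ with dual component $B_{\Delta,D}^TB_\Delta w_\Delta$. The
first vanishes at the subdomain interior nodes, and the second is discrete
harmonic in each subdomain. We write $P_D$ for either one. The dual component of
$w-P_Dw$ is the average of the copies in $w_\Delta$, so $w-P_Dw\in W$.

The averaging weights are constant on each class. Hence the values of $P_Dw$ on
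$\partial\Omega_i$ are those of $(I-\Pi)z$, where
\begin{equation}\label{eq:z}
z(x)=\frac1{|\mathcal N_x|}\sum_{j\in\mathcal N_x}
\big(w^{(i)}(x)-w^{(j)}(x)\big),
\end{equation}
and $\mathcal N_x$ is the set of subdomains that share the node $x$.

\begin{lemma}\label{lem:jump}
For all $w\in\Wt$,
\[
|P_{D,L}w|^2_{H^1}\le C\frac Hh\big(|w|^2_{H^1}+J(u)\big),\qquad
|P_{D,D}w|^2_{H^1}\le C\ell\big(\ell\,|w|^2_{H^1}+J(u)\big).
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $\tilde z=(I-\Pi)z$ on $\partial\Omega_i$. By \eqref{eq:z},
\begin{equation}\label{eq:zpt}
|z(x)|^2\le C\sum_{j\sim i}\big(|v_j(x)|^2+|u_i-u_j|^2\big).
\end{equation}

\emph{Lumped case.} Formula \eqref{eq:Pi} and the bounds of Lemma \ref{lem:flux}
in terms of nodal sums show that $\sum|\tilde z(x)|^2\le C\sum|z(x)|^2$, with sums
over the nodes of $\partial\Omega_i$. These nodes are covered by boundedly many
slabs. By \eqref{eq:elem}, \eqref{eq:zpt}, and Lemma \ref{lem:ext}, the extension
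of $\tilde z$ by zero has energy at most
\[
Ch\sum|z(x)|^2\le\frac Ch\ns z^2
\le C\frac Hh\sum_{j\sim i}\big(|w^{(j)}|^2+H|u_i-u_j|^2\big).
\]
Summing over $i$ gives the first bound.

\emph{Dirichlet case.} Let
$\mu_i=\sum_{j\sim i}(\ell|w^{(j)}|^2+H|u_i-u_j|^2)$. It suffices to find a finite
element extension of $\tilde z$ to $\Omega_i$ with energy at most $C\ell\mu_i$.

By \eqref{eq:zpt} and Lemma \ref{lem:ext}, $\nt z^2\le C\mu_i$. Lemma
\ref{lem:flux} then bounds the coefficients in \eqref{eq:Pi}. First
$|E|c_E^2\le C\mu_i$, so that $\nt{c_E\theta_E}^2\le C\mu_i$. Next
$H_Fc_F^2\le C\mu_i$, so that $\nt{c_F\theta_F}^2\le C\mu_i$. Hence
$\nt{\tilde z}^2\le C\mu_i$.

For the interior face $F$ between $K_i$ and $K_j$, let $y_F$ be the nodal
interpolant on $\Omega_i$ of
\[
\vartheta_F\big(\tfrac12(v_i-v_j)+k_F\big),\qquad
k_F=\tfrac12(u_i-u_j)-c_Fn_F .
\]
Note that $H_F|k_F|^2\le C\mu_i$. For nodes $x,y$ of one element and any $v$,
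Lemma \ref{lem:cut}(a) gives
\[
|(\vartheta_Fv)(x)-(\vartheta_Fv)(y)|\le|v(x)-v(y)|
+\frac{Ch\,|v(x)|}{h+\dist(x,\partial F)} .
\]
The polygon $\partial F$ lies in boundedly many lines. So by \eqref{eq:elem} and
Lemma \ref{lem:ext}, the terms $v_i$ and $v_j$ contribute at most
$C\ell^2(|w^{(i)}|^2+|w^{(j)}|^2)$ to the energy of $y_F$. The function
$\vartheta_F$ is supported in a ball of radius $CH_F$. Over such a ball the
integral of $(h+\dist(x,L))^{-2}$ is at most $CH_F\ell$, for any line $L$. So the
constant $k_F$ contributes at most $C\ell H_F|k_F|^2$. Altogether,
\[
|y_F|^2_{H^1(\Omega_i)}\le C\ell\mu_i,\qquad \nt{y_F}^2\le C\mu_i .
\]

By Lemma \ref{lem:cut}, $\sum_Fy_F$ agrees with $\tilde z$ at all nodes of
$\partial\Omega_i$ outside $\T_i$. The difference on $\partial\Omega_i$ is thus
supported in boundedly many tubes. By \eqref{eq:elem}, its extension by zero has
energy at most $C\nt{\tilde z-\sum_Fy_F}^2\le C\mu_i$. Adding this extension to
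$\sum_Fy_F$ gives the required function.
\end{proof}

Lemmas \ref{lem:J} and \ref{lem:jump} together give
\begin{equation}\label{eq:PD}
|P_Dw|^2_{H^1}\le C\,\Phi\,|w|^2_{H^1},\qquad w\in\Wt,
\end{equation}
where $\Phi=\ell^2$ for $P_{D,D}$ and $\Phi=(H/h)\ell$ for $P_{D,L}$. For
$P_{D,L}$ on well shaped cells, $\Phi=H/h$.

Let $A_{\Delta\Delta}$ be the dual block of $\bar A$, and let
$H_\Delta=A_{\Delta\Delta}-A_{\Delta I}A_{II}^{-1}A_{I\Delta}$. For a parameter
$\alpha>0$, the preconditioners of \cite{TL15} are
\[
M^{-1}=\begin{bmatrix}\alpha h^{-3}I&\\ &B_{\Delta,D}\,S\,B_{\Delta,D}^T\end{bmatrix},
\]
with $S=A_{\Delta\Delta}$ (lumped) or $S=H_\Delta$ (Dirichlet). In both cases
\begin{equation}\label{eq:M}
\langle M^{-1}B_Cw,B_Cw\rangle=\alpha h^{-3}|B_\Gamma w|^2+|P_Dw|^2_{H^1}.
\end{equation}
If the right side vanishes, then $B_\Gamma w=0$ and $w\in W$, so $B_Cw=0$. Thus
$M^{-1}$ is positive definite on $R_G$.

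\section{Condition number bounds}\label{sec:cond}

For nonzero $w\in V_0$, let
$\mathcal R(w)=\langle M^{-1}B_Cw,B_Cw\rangle/|w|_{H^1}^2$. By the factorization
of $G$ in Section \ref{sec:red}, the nonzero eigenvalues of $M^{-1}G$ are the
stationary values of $\mathcal R$ on the orthogonal complement of the kernel of
$B_C$ in $V_0$. In particular, the extreme nonzero eigenvalues are
\begin{equation}\label{eq:minmax}
\lambda_{\max}=\max_{w\in V_0\setminus\{0\}}\mathcal R(w),\qquad
\lambda_{\min}=\min_{y\in R_G\setminus\{0\}}\
\max_{w\in V_0,\ B_Cw=y}\mathcal R(w).
\end{equation}
They govern the convergence of the conjugate gradient method with zero initial
guess.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cells} and \ref{as:sub} and the inf-sup condition
\eqref{eq:infsup} hold. Take as primal degrees of freedom the flux through each
interior face and one average on each irregular edge, as in \eqref{eq:primal}.
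Then
\[
c\,\beta^2\min\{1,\alpha\}\le\lambda_{\min}\le\lambda_{\max}\le C(\alpha+\Phi).
\]
Here $\Phi=(1+\log(H/h))^2$ for the Dirichlet preconditioner. For the lumped
preconditioner $\Phi=(H/h)(1+\log(H/h))$, and $\Phi=H/h$ if the cells are well
shaped. In particular, if all interior edges are regular, these bounds hold with
the fluxes as the only coarse unknowns.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $w\in V_0$ we have $\Bt w=(0,B_\Gamma w)$. By
\eqref{eq:Bt},
\begin{equation}\label{eq:pblock}
h^{-3}|B_\Gamma w|^2\simeq\|\Bt w\|^2_{Z^{-1}}\le3|w|^2_{H^1}.
\end{equation}
With \eqref{eq:M} and \eqref{eq:PD}, this gives $\mathcal R(w)\le C(\alpha+\Phi)$.

\emph{Lower bound.} We use the argument of \cite{TL15}. Let $y=B_Cw_0\ne0$ with
$w_0\in V_0$. Since $w_0-P_Dw_0\in W$, the entries of $g=\Bt(w_0-P_Dw_0)$ sum to
zero. Choose $w_1\in W$ with $Bw_1=g$ as in \eqref{eq:infsup}, and let
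$w=P_Dw_0+w_1$. Then $\Bt w=\Bt w_0$ and $w-w_0\in W$. So $w\in V_0$ and
$B_Cw=y$. By \eqref{eq:Bt} and \eqref{eq:pblock},
\[
|w|_{H^1}\le|P_Dw_0|_{H^1}+\beta^{-1}\big(Ch^{-3/2}|B_\Gamma w_0|
+\sqrt3\,|P_Dw_0|_{H^1}\big).
\]
By \eqref{eq:M},
$|w|_{H^1}^2\le C\beta^{-2}\max\{1,1/\alpha\}\langle M^{-1}y,y\rangle$. Now use
\eqref{eq:minmax}.
\end{proof}

We turn to discontinuous pressures, in case (F). Let $Q=\bigoplus_iQ^{(i)}$, where
$Q^{(i)}$ contains the constants on $\Omega_i$. Assume that the interior velocities
of $\Omega_i$ and $Q^{(i)}/\R$ satisfy an inf-sup condition with a constant
$\beta_0\in(0,1]$. Boundary values on $\partial\Omega_i$ with zero net flux then
have a \emph{Stokes extension}, the discretely divergence free extension of least
energy. Correcting the harmonic extension by an interior velocity shows that the
seminorm of the Stokes extension is at most $1+\sqrt3/\beta_0$ times that of the
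harmonic one.

Let $\widetilde U$ consist of the $w\in\Wt$ that are Stokes extensions in every
subdomain, and let $U=\widetilde U\cap W$. This is the velocity part of the benign
subspace, in which the BDDC iteration of \cite{LW06} takes place. For
$w\in\widetilde U$, the function $P_Dw$ has no flux through any face. So the
averaged interface values $w-P_Dw$ have a Stokes extension $E_Dw\in U$.

Given $w_0\in U$, the preconditioned BDDC operator finds $\tilde w\in\widetilde U$
with $a(\tilde w,w)=a(w_0,E_Dw)$ for all $w\in\widetilde U$, and returns
$E_D\tilde w$. On $U$ it is therefore $E_DE_D^*$, where the adjoint refers to $a$.

\begin{theorem}\label{thm:bddc}
Let Assumptions \ref{as:cells} and \ref{as:sub}{\rm(F)} hold, and let the pressures
be discontinuous with local inf-sup constant $\beta_0$. With the primal velocities
\eqref{eq:primal}, the eigenvalues of the preconditioned BDDC operator on $U$ lie
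in $[1,\,C\beta_0^{-2}(1+\log(H/h))^2]$.
\end{theorem}

\begin{proof}
Since $E_D$ is the identity on $U$, we have
$|w_0|^2_{H^1}=a(E_D^*w_0,w_0)\le|E_D^*w_0|_{H^1}|w_0|_{H^1}$ for $w_0\in U$. This
is the lower bound. For $w\in\widetilde U$, the difference $w-E_Dw$ is the Stokes
extension of the interface values of $P_{D,D}w$. By \eqref{eq:PD},
$|E_Dw|_{H^1}\le C\beta_0^{-1}\ell\,|w|_{H^1}$, which is the upper bound.
\end{proof}

\begin{remark}
Suppose that each primal functional depends only on the values on the common
boundary of the subdomains that share it. If a face $F$ has no functional of its
own, then $\theta_Fn_F$ is a dual velocity with nonzero net flux. So the flux
condition of \cite{LW06} requires at least one primal velocity per face. If all
interior edges are regular, Theorem \ref{thm:bddc} attains this minimum.
\end{remark}

\section{Examples and a lower bound}\label{sec:ex}

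\begin{example}[Voronoi cells]\label{ex:vor}
Let $\Omega$ be convex. Choose points $x_i\in\Omega$ at mutual distances at least
$2\gamma_0H$ and at distance at least $\gamma_0H$ from $\partial\Omega$. Assume
that every point of $\Omega$ is within $H/2$ of some $x_i$, and that no four of
them lie on a circle. Let $K_i$ be the Voronoi cell of $x_i$ in $\Omega$.
Assumption \ref{as:cells} holds, with $\gamma$ depending on $\gamma_0$ and the
number of faces of $\Omega$.

The centers of the cells around an interior edge lie on a circle of radius at most
$H/2$, so there are three of them. The dihedral angles are the supplements of the
angles of their triangle. By the law of sines, their sines are at least
$2\gamma_0$. Thus all interior edges are regular. On a fitted mesh the fluxes
suffice, however small some of the faces are.
\end{example}

\begin{example}[Truncated octahedra]
Divide $\Omega=(0,1)^3$ into $n^3$ equal cubes, and take the Voronoi cells of their
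vertices and centers. These are truncated octahedra, some cut by the boundary.
Three meet at each interior edge, at angles of about $109^\circ$, $125^\circ$, and
$125^\circ$. Up to scaling there are finitely many shapes, and the cells are well
shaped with $\gamma$ independent of $n$. So case (R) applies on any sufficiently
fine mesh as in Section \ref{sec:fem}, including uniform $Q_2$-$Q_1$ meshes. Away
from the boundary there are 7 faces, 12 edges, and 6 vertices per cell. We
therefore need 7 coarse unknowns per subdomain, while the vertex and edge space of
\cite{TL15} on these cells has $3(12+6)=54$.
\end{example}

\begin{example}[Cubes]
All interior edges are irregular, and for $e_E$ we can take a diagonal of the cross
section. There are 3 faces, 3 edges, and 1 vertex per cube. We need 6 coarse
unknowns per subdomain, and the space of \cite{TL15} has 12.
\end{example}

\begin{remark}\label{rem:local}
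In Example \ref{ex:vor}, take any cluster of cells away from $\partial\Omega$, and
let $w^{(i)}=\omega\times x_i$ for a fixed vector $\omega$. Each face normal is
parallel to $x_j-x_i$, so this field satisfies all flux constraints in the cluster.
It has zero energy and nonzero jumps. Hence \eqref{eq:PD} has no local version, and
local eigenvalue indicators such as those of \cite{MS} cannot certify this coarse
space. The rotation is ruled out only by the boundary condition, through Lemma
\ref{lem:null}.
\end{remark}

We end by showing that the edge unknowns cannot simply be omitted.

\begin{theorem}\label{thm:fail}
Let $\Omega=(0,1)^3$, let Assumptions \ref{as:cells} and \ref{as:sub}{\rm(F)} and
\eqref{eq:infsup} hold, and let $H$ be sufficiently small. Suppose that a layer
$\{x\in\overline\Omega:a_1\le x_3\le a_2\}$, with $0<a_1<a_2<1$ and $a_2-a_1\le H$,
is a union of closed cells. Take the fluxes as the only primal degrees of freedom.
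Then either $\At$ is singular, or for both preconditioners
\[
\frac{\lambda_{\max}}{\lambda_{\min}}\ge\frac{c\,\beta^2}{\alpha H^2}.
\]
\end{theorem}

\begin{proof}
Assume that $\At$ is invertible. Then $|\cdot|_{H^1}$ is a norm on $\Wt$, because a
piecewise constant element of $\Wt$ lies in the kernel of $\At$. So \eqref{eq:M} and
\eqref{eq:minmax} remain valid.

Choose $g\ne0$ with zero sum, indexed by the interface pressures. By
\eqref{eq:infsup}, $y=(g,0)$ lies in $R_G$. Every $w\in V_0$ with $B_Cw=y$ has
$P_Dw=0$, so $\mathcal R(w)\le C\alpha$ by \eqref{eq:pblock}. Thus
$\lambda_{\min}\le C\alpha$.

Next, let $w$ be the nodal interpolant of $(x_1(1-x_1)x_2(1-x_2),0,0)$ in the
layer, and zero elsewhere. Its jumps are tangential, so $w\in\Wt$. Moreover
$|w|^2_{H^1}\le CH$, and its jump across the plane $x_3=a_1$ has $L^2$ norm at
least $c$. The function $P_Dw$ has the same jumps.

Let $z$ be the restriction of $P_Dw$ to a cell $K$, and let $\bar z$ be its mean.
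Let $x_0\in K$, and let $x_F$ be the centroid of a face $F$. Since $z$ has no flux
through any face of $K$, the divergence theorem gives
\[
|K|\,\bar z+\int_K(x-x_0)\,\nabla\cdot z=\sum_F\int_F(x-x_0)\,(z\cdot n)
=\sum_F\int_F(x-x_F)\,\big((z-\bar z)\cdot n\big).
\]
The trace and Poincar\'e inequalities give
$\|z-\bar z\|^2_{L^2(\partial K)}\le CH|z|^2_{H^1(K)}$. The identity then yields
$H|\bar z|^2\le C|z|^2_{H^1(K)}$, and so
$\|z\|^2_{L^2(\partial K)}\le CH|z|^2_{H^1(K)}$. Summing over the cells, we get
$|P_Dw|^2_{H^1}\ge c/H$.

The normal component of $w$ is continuous, so the entries of $\Bt w$ sum to zero.
By \eqref{eq:infsup} and \eqref{eq:Bt}, there is $w_1\in W$ with $\Bt(w+w_1)=0$ and
$|w+w_1|^2_{H^1}\le C\beta^{-2}H$. Since $P_D(w+w_1)=P_Dw$, we conclude that
$\lambda_{\max}\ge\mathcal R(w+w_1)\ge c\beta^2H^{-2}$.
\end{proof}

For $N$ equal cubes and fixed $\alpha$ and $\beta$, this lower bound is of order
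$N^{2/3}$. The theorem also applies to layers of staggered bricks, in which exactly
three cells meet at every interior edge but one dihedral angle equals $\pi$. In
both cases $\At$ is invertible, because each component of a piecewise constant
field in $\Wt$ is constant along lines that reach the boundary. Hence neither of
the two conditions in the definition of a regular edge can be dropped. We do not
claim that every single irregular edge needs its own unknown.

\end{document}
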